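# An elementary FPTAS for the fractional group Steiner tree problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of a theorem of Jelić (2015) on the cut relaxation of the rooted group Steiner tree problem. Consider a feasible instance on an undirected graph with $n$ vertices, $m\ge2$ edges, nonnegative weights and $k$ groups, and let $\varepsilon\in(0,1/6]$. We compute, deterministically, a feasible fractional solution of cost at most $1+4\varepsilon$ times the optimum in $O(km(m+n)\varepsilon^{-2}\log m)$ arithmetic operations and comparisons. This implies Jelić's ratio $1+6\varepsilon$ and running time $\tilde O(mk(m+n^{4/3}\varepsilon^{-16/3})/\varepsilon^2)$. Each iteration is one graph search, followed by an increase of one flow or of the capacities of one cut. The proof uses no minimum cut or shortest path algorithm, no linear programming duality and no max-flow min-cut theorem.

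**Key words:** approximation scheme, fractional group Steiner tree problem, covering linear program, multiplicative weights, augmenting path

## 1. Introduction

**Problem definition.** An instance consists of an undirected graph $G=(V,E)$ with $n$ vertices and $m\ge2$ edges, weights $w:E\to\mathbb R_{\ge0}$, a root $r\in V$, and nonempty groups $G_1,\dots,G_k\subseteq V$. The group Steiner tree problem [14] asks for a cheapest tree that contains $r$ and meets every group. Throughout, the instance is assumed *feasible*: each group has a vertex joined to $r$ by a path.

Let $\mathcal S_r$ consist of the sets $S\subseteq V\setminus\{r\}$ that contain some group. Write $\delta(S)$ for the set of edges with exactly one end in $S$, and put $z(\delta(S))=\sum_{e\in\delta(S)}z_e$. The *fractional group Steiner tree problem* (FGST) is

$$
\begin{aligned}
\min\quad & w\cdot z=\textstyle\sum_{e\in E}w(e)z_e\\
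\text{s.t.}\quad & z(\delta(S))\ge1, && S\in\mathcal S_r,\\
& z_e\ge0, && e\in E.
\end{aligned}\tag{1}
$$

Its optimal value is denoted by $\mathrm{OPT}$. Running times count arithmetic operations and comparisons at unit cost. As in [11], bit lengths are not analysed, and $\tilde O(g)$ means $O(g\log^c g)$ for some constant $c$.

**Motivation and related problems.** Program (1) contains fractional set cover and the cut relaxation of the Steiner tree problem as special cases. The polylogarithmic approximation algorithm of Garg, Konjevod and Ravi [9] rounds a solution of (1), and a nearly optimal solution is enough for that purpose. This led to the following result, which we reprove with a different algorithm.

**Theorem 1** (Jelić [11], Theorems 2 and 3). *For $\varepsilon\in(0,1/6]$, a feasible solution of (1) of cost at most $(1+6\varepsilon)\mathrm{OPT}$ can be computed in $\tilde O(mk(m+n^{4/3}\varepsilon^{-16/3})/\varepsilon^2)$ time.*

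## 2. Previous work

Garg and Könemann [8] solve covering programs by repeatedly multiplying up the variables of a nearly tightest constraint. Feldmann et al. [5, Lemma 1] give the analysis for an approximate oracle. For (1), the oracle has to find a nearly minimum cut, and this is the expensive step.

Jelić [11] uses a scheme of this type, derived from Koufogiannakis and Young [12]. In every iteration he makes $k$ calls to the electrical-flow cut algorithm of Christiano et al. [4]. Faster flow algorithms, such as the one announced in [15], can be substituted, but the proof then still depends on a substantial theorem about flows.

Garg and Khandekar [7] work with paths instead of cuts. According to the account in [11], on which our comparison relies, their scheme uses a shortest path oracle for each group and takes $O(mk(m+n\log n)\varepsilon^{-2}\log^2k)$ time. Since $\tilde O$ absorbs the factor $\log^2k$, this earlier result also implies Theorem 1. It solves a flow formulation, which is identified with (1) through the max-flow min-cut theorem.

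## 3. FPTAS improvements

The observation behind this paper is that the scheme of [8] needs no separate cut algorithm for (1). The variables $z_e$ only grow. If they are read as capacities, a flow that fits once will always fit, so we keep one flow per group for the whole run.

Let $\lambda$ be the smallest flow value, and search for a path that adds $\varepsilon\lambda/m$ to that flow. If there is one, we use it. If there is none, the search has found a nearly minimum cut, and we increase its capacities. Either outcome multiplies a bounded quantity by a fixed factor, which bounds the number of searches.

Compared with [11], this removes the cut oracle, the auxiliary networks and the dual program. Compared with [7], it removes the shortest path oracles and the passage through max-flow min-cut. The resulting time bound is no larger than that of [7] as soon as $\log^2k\ge\log m$.

The individual ingredients are known:

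- The capacity update, the stopping rule and the choice of the best iterate are those of Garg and Könemann [8].
- Serving commodities cyclically against a slowly growing common bound is due to Fleischer [6].
- Bounding a cut by the absence of a wide augmenting path is the standard capacity scaling argument [1, Section 7.3].
- The potential $\Phi$ of Section 4.1 is the one Alon et al. [2] use for online connectivity problems.
- Retaining a flow as the network grows is usual in incremental flow algorithms [10]. Sharing oracle work between multiplicative updates appears in [13, 3].

Our contribution is the interleaving of single augmentations with capacity updates, which we have not found in the literature, and the proof that results from it.

### 3.1. Preliminaries

**Normalization.** Give every edge of weight zero the value $z_e=1$. This is free, and the constraints left unsatisfied are those of the graph with these edges contracted. Contract them, keeping parallel edges and dropping loops. Discard the groups that contain $r$, since they impose no constraint. If no group remains, we are done.

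Let $B$ be the least edge weight such that the edges of weight at most $B$ connect every group to $r$. Binary search over the sorted weights finds $B$ in $O((m+kn)\log m)$ time. Divide all weights by $B$.

By minimality of $B$, the set of vertices not reachable from $r$ along edges of weight less than $1$ now contains a group. Every edge leaving this set has weight at least $1$, so its constraint forces $w\cdot z\ge1$. Hence we may assume:

$$
w>0,\qquad \mathrm{OPT}\ge1,\qquad\text{every group is connected to } r \text{ by edges of weight at most }1. \tag{2}
$$

**Flows.** View each edge $e$ as two opposite arcs $a,\bar a$, and put $z_a=z_{\bar a}=z_e$. A *flow of group $i$* is a real function $f$ on arcs with $f(\bar a)=-f(a)$ whose inflow is zero at each vertex outside $G_i\cup\{r\}$. Here the inflow at $v$ is the sum of $f$ over the arcs entering $v$. The *value* $|f|$ is the inflow at $r$. The flow *fits* $z$ if $f(a)\le z_a$ for every arc $a$.

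If $G_i\subseteq S\subseteq V\setminus\{r\}$, adding the inflows at all vertices outside $S$ gives

$$
\sum_{a\text{ leaving }S}f(a)=|f|. \tag{3}
$$

To *send* $\Delta$ along a simple path from $G_i$ to $r$, add $\Delta$ on its arcs and subtract $\Delta$ on their opposites. This increases the value by $\Delta$.

### 3.2. Algorithm

#### 3.2.1. Description of the algorithm

Every iteration is either a *push* or a *raise*.

**Algorithm 1.** FPTAS for an instance satisfying (2)

```
 1: T ← m^⌈1/ε⌉;  z_e ← 1/w(e) for all e ∈ E
 2: for each i, let f_i be one unit sent from G_i to r
        along a simple path of edges of weight at most 1
 3: while w·z ≤ T do
 4:     choose i with |f_i| smallest;  λ ← |f_i|;  Δ ← ελ/m
 5:     store z/λ if it is the cheapest such vector so far
 6:     S ← vertices reachable from G_i along arcs a with f_i(a) + Δ ≤ z_a
 7:     if r ∈ S then                                           (push)
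 8:         in f_i, send Δ from G_i to r along a simple path of such arcs
 9:     else                                                    (raise)
10:         W ← min { w(e) : e ∈ δ(S) }
11:         z_e ← z_e · (1 + εW/w(e)) for all e ∈ δ(S)
12: return the stored vector
```

Initially $w\cdot z=m\le T$, so the loop is entered and a vector is stored. In a raise, $S$ contains $G_i$ but not $r$. Thus $S\in\mathcal S_r$, and $\delta(S)\neq\emptyset$ because the instance is feasible.

#### 3.2.2. Cuts without an oracle

**Proposition 1.** *At line 5 of every iteration, $z/\lambda$ is feasible for (1). If the iteration is a raise, then $z(\delta(S))\le(1+\varepsilon)\lambda$ before $z$ is updated.*

*Proof.* All flows fit $z$ at the start, since $z_e\ge1$ on edges of weight at most $1$. A push preserves this by the test in line 6, and a raise only increases $z$. So if $G_j\subseteq S'\subseteq V\setminus\{r\}$, then (3) gives $z(\delta(S'))\ge|f_j|\ge\lambda$.

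In a raise, every arc $a$ leaving $S$ has $z_a<f_i(a)+\Delta$. There are at most $m$ such arcs, so (3) gives $z(\delta(S))\le\lambda+m\Delta=(1+\varepsilon)\lambda$. □

## 4. Analysis of Algorithm 1

Let $\varepsilon\in(0,1/6]$. Both parts of the analysis use the inequalities

$$
\frac{x}{1+x}\le\ln(1+x)\le x\qquad(x\ge0). \tag{4}
$$

### 4.1. Approximation ratio analysis

**Theorem 2.** *On an instance satisfying (2), the vector that Algorithm 1 returns at termination is feasible for (1) and costs at most $(1+4\varepsilon)\mathrm{OPT}$.*

*Proof.* Feasibility follows from Proposition 1. Let $C$ be the cost of the returned vector and let $z^*$ be an optimal solution. We compare the growth of

$$
D=w\cdot z\qquad\text{and}\qquad\Phi=\sum_{e\in E}w(e)z^*_e\,\ln\big(w(e)z_e\big).
$$

Initially $D=m$ and $\Phi=0$. Since $w(e)z_e\le D$, we always have $\Phi\le\mathrm{OPT}\ln D$. A push changes neither quantity.

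Consider a raise. Line 5 ensures $C\le D/\lambda$. By (4) and Proposition 1, $\ln D$ grows by at most

$$
\frac{\varepsilon W\,z(\delta(S))}{D}\le\frac{(1+\varepsilon)\,\varepsilon W\lambda}{D}\le\frac{(1+\varepsilon)\,\varepsilon W}{C}.
$$

By (4), the bound $W\le w(e)$ on $\delta(S)$, and the feasibility of $z^*$, the potential $\Phi$ grows by

$$
\sum_{e\in\delta(S)}w(e)z_e^*\ln\Big(1+\frac{\varepsilon W}{w(e)}\Big)\ge\frac{\varepsilon W}{1+\varepsilon}\,z^*(\delta(S))\ge\frac{\varepsilon W}{1+\varepsilon}.
$$

So $C\ln D$ grows by at most $(1+\varepsilon)^2$ times as much as $\Phi$. Summing over all raises gives, at termination,

$$
C(\ln D-\ln m)\le(1+\varepsilon)^2\,\Phi\le(1+\varepsilon)^2\,\mathrm{OPT}\,\ln D.
$$

At that point $D>m^{1/\varepsilon}$, that is, $\ln m<\varepsilon\ln D$. Dividing by $\ln D>0$ yields

$$
C\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\mathrm{OPT}\le(1+4\varepsilon)\,\mathrm{OPT}.
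$$

The last step holds because $(1+4\varepsilon)(1-\varepsilon)-(1+\varepsilon)^2=\varepsilon(1-5\varepsilon)\ge0$. □

### 4.2. Running time analysis

**Theorem 3.** *For every feasible instance and every $\varepsilon\in(0,1/6]$, normalization followed by Algorithm 1 computes a feasible solution of (1) of cost at most $(1+4\varepsilon)\mathrm{OPT}$ in $O(km(m+n)\varepsilon^{-2}\log m)$ time.*

*Proof.* By Theorem 2, only the time remains to be bounded. Normalization does not increase $n$, $m$ or $k$, and together with lines 1–2 it stays within the stated bound.

*Pushes.* A push multiplies $|f_i|$, which starts at $1$, by $1+\varepsilon/m$. Just before the push, $z/\lambda$ is feasible, so $w\cdot z/\lambda\ge\mathrm{OPT}\ge1$ and $|f_i|=\lambda\le w\cdot z\le T$. By (4), each group therefore has at most $1+2m\varepsilon^{-1}\ln T$ pushes.

*Raises.* A raise multiplies $w(e)z_e$ by $1+\varepsilon$ for a lightest edge $e$ of $\delta(S)$. This quantity starts at $1$, never decreases, and is at most $T$ just before the raise. By (4), each edge plays this role at most $1+2\varepsilon^{-1}\ln T$ times.

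Since $\ln T\le2\varepsilon^{-1}\ln m$, there are $O(km\varepsilon^{-2}\log m)$ iterations. All flows start with the same value and every push multiplies a value by the same factor. Hence line 4 takes constant time: keep $i$ after a raise, and advance it cyclically after a push. The rest of an iteration is one graph search and $O(m)$ arithmetic, which take $O(m+n)$ time. □

Since $n\le n^{4/3}\varepsilon^{-16/3}$, Theorem 3 implies Theorem 1.

## 5. Conclusion

The cut oracle in the multiplicative scheme for FGST can be replaced by one graph search per iteration, provided the flows are kept between iterations. The whole proof then rests on identity (3), inequality (4) and two counting arguments. It also gives a deterministic algorithm whose running time has no term $n^{4/3}\varepsilon^{-16/3}$. The bound is dominated by the $O(m\varepsilon^{-2}\log m)$ pushes per group, and we leave open whether their cost can be reduced by equally elementary means.
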